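# Simplicial metrics, potentials and the triangle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pronzato, Wynn and Zhigljavsky built a divergence $\Delta_k$ between distributions on $\mathbb R^d$ from squared volumes of random $k$-simplices. For $2\le k\le d$ and covariance matrices of rank at least $k$, they proved that it is non-negative and vanishes only when means and covariances agree. Under the same assumptions, we prove that $\operatorname{arccosh}(1+\Delta_k)$ is a metric on pairs (mean, covariance), and that every triple of distances allowed by the triangle inequality occurs. We also prove that $\Delta_k$ is non-decreasing in $k$, and that the average simplicial Mahalanobis distances among three such distributions equal ordinary ones in dimension $k$. When the volume is raised to a power $\beta\in(0,2)$ instead, the divergence separates all distributions with a finite moment of order $\beta$ whose support has affine dimension at least $k$.

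**Keywords** simplicial variance; Mahalanobis distance; Bregman divergence; metric; self-concordance; hyperbolic polynomial

**MSC** 62H05, 62B10, 94A17

## 1. Introduction

Most distances between multivariate distributions that are based on second moments require the inverse of a covariance matrix, and so behave badly for nearly singular data. Pronzato, Wynn and Zhigljavsky [17, 18] avoid this difficulty by working with the expected squared volume of a random simplex of dimension $k\le d$. In [18] they show that the associated potential defines a generalised Mahalanobis distance, whose matrix is a generalised inverse of the covariance matrix when the latter has rank $k$. Averaging and symmetrising gives a divergence $\Delta_k$. Their concluding result [18, Th. 7] states that, for $k\ge2$ and ranks at least $k$, $\Delta_k$ is non-negative and is zero only if the two distributions share their mean and covariance.

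They point out two limitations: $\Delta_k$ violates the triangle inequality, and it sees only two moments. Their sequel [19] proves the analogous positivity for the Burbea-Rao divergence. It leaves open whether powers of the volume in $(0,2)$ separate arbitrary distributions when $k\ge2$ [19, Sect. 4.2].

Our main result, Theorem 4, is that under the hypotheses of [18, Th. 7]
$$D_k=\operatorname{arccosh}(1+\Delta_k)$$
is a metric on pairs (mean, covariance), and that no stronger relation holds between the mutual distances of three distributions. The underlying idea is that this transformation turns the Jeffreys-Bregman divergence of a smooth, non-degenerate convex barrier into a metric exactly when the barrier is self-concordant. We also identify simplicial Mahalanobis distances with ordinary ones in $\mathbb R^k$, for three distributions at a time, and we answer the question of [19] affirmatively.

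The closest results we know concern $k=d$. Sra [21] proved that the square root of the Burbea-Rao divergence of $\ln\det$ is a metric. Xiao et al. [23] found the optimal relaxed triangle inequality for the one-sided Kullback-Leibler divergence between normal distributions. For general generators, Acharyya et al. [1] obtain metrics by adding quadratic terms to a Jeffreys-Bregman divergence. Borrowed tools are credited where they are used.

Section 2 fixes the notation and gives the reduction to dimension $k$. The triangle inequality is the subject of Section 3, and distances that separate distributions that of Section 4. Section 5 contains three examples, two of which mark the limits of the results.

## 2. Simplicial potentials and ordinary Mahalanobis distances

### 2.1. Notation

- $\mathscr M$ is the set of probability measures on $\mathbb R^d$ with finite second moments, point masses included. The mean and covariance of $\mu$ are $a_\mu,\Sigma_\mu$, and those of $\mu_i$ are $a_i,\Sigma_i$.
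- $k\in\{1,\dots,d\}$ and $\mathscr M_k=\{\mu\in\mathscr M:\operatorname{rank}\Sigma_\mu\ge k\}$.
- $e_k(\Sigma)$ is the sum of the principal minors of order $k$ of $\Sigma$, and $S_{k,\mu}$ is the gradient of $\ln e_k$ at $\Sigma_\mu$.
- $\mathscr V_k(x_0,\dots,x_k)$ is the $k$-dimensional volume of the simplex with these vertices.
- $\psi_k(\mu)=\mathsf E\{\mathscr V_k^2(X_0,\dots,X_k)\}$ and $P_{k,\mu}(x)=\mathsf E\{\mathscr V_k^2(x,X_1,\dots,X_k)\}$, with the $X_i$ i.i.d. with law $\mu$.
- $b_1,\dots,b_d$ is the canonical basis of $\mathbb R^d$.

By [17, 18], $\psi_k(\mu)=(k+1)e_k(\Sigma_\mu)/k!$, and for $\mu\in\mathscr M_k$ the simplicial Mahalanobis distance is
$$O_{k,\mu}(x)=(k+1)\frac{P_{k,\mu}(x)}{\psi_k(\mu)}-1=(x-a_\mu)^\top S_{k,\mu}(x-a_\mu).\tag{1}$$
Euler's identity gives $\operatorname{Tr}(S_{k,\mu}\Sigma_\mu)=k$. For $\mu_1,\mu_2\in\mathscr M_k$, the divergence of [18] can therefore be written as
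$$\Delta_k(\mu_1,\mu_2)=\frac{k+1}2\left[\frac{\mathsf E_{\mu_2}\{P_{k,\mu_1}(X)\}}{\psi_k(\mu_1)}+\frac{\mathsf E_{\mu_1}\{P_{k,\mu_2}(X)\}}{\psi_k(\mu_2)}\right]-(k+1),\tag{2}$$
or equivalently
$$2\Delta_k(\mu_1,\mu_2)=\operatorname{Tr}[(S_{k,\mu_1}-S_{k,\mu_2})(\Sigma_2-\Sigma_1)]+(a_2-a_1)^\top(S_{k,\mu_1}+S_{k,\mu_2})(a_2-a_1).\tag{3}$$

### 2.2. Moment matrices

Consider symmetric matrices indexed by $0,\dots,d$, and put
$$M_\mu=\int\binom1x\binom1x^{\!\top}\mu(\mathrm dx),\qquad J=\operatorname{diag}(0,1,\dots,1).$$
Let $p_k(M)$ be the sum of those principal minors of order $k+1$ of $M$ that contain the index $0$. Then
$$\det(M+tJ)=\sum_{j=0}^dp_j(M)\,t^{d-j}.\tag{4}$$
A Schur complement gives $\det(M_\mu+tJ)=\det(\Sigma_\mu+tI_d)$, so $p_k(M_\mu)=e_k(\Sigma_\mu)$. By homogeneity,
$$\frac{k+1}{k!}\,p_k(M_\rho)=\int\mathscr V_k^2\,\mathrm d\rho^{\otimes(k+1)}\tag{5}$$
for every finite positive measure $\rho$ with finite second moments. Taking $\rho=\mu+s\nu$, with $\mu\in\mathscr M_k$ and $\nu\in\mathscr M$, and using (1), we get
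$$\frac{\mathrm d}{\mathrm ds}\ln p_k(M_\mu+sM_\nu)\Big|_{s=0}=1+\mathsf E_\nu\{O_{k,\mu}(X)\}.\tag{6}$$
Lemma 1 in the Appendix shows that $p_k$ is hyperbolic and describes its hyperbolicity cone $\mathscr C_k$.

### 2.3. Reduction to dimension k

We use the Helton-Vinnikov theorem [10] in the form given in [12]. If a ternary form $q$ of degree $m$ is hyperbolic in the direction $\bar w$, then $q(w)=q(\bar w)\det(\sum w_iA_i)$ for some real symmetric $m\times m$ matrices with $\sum\bar w_iA_i=I$. This theorem is an established way of transferring matrix inequalities to hyperbolic polynomials; see [9]. The additional point below is that the matrices can be taken to be moment matrices of probability measures.

**Theorem 1.** *Let $2\le k\le d$, and let $\mu_1,\mu_2,\mu_3\in\mathscr M$ satisfy $(\mu_1+\mu_2+\mu_3)/3\in\mathscr M_k$. There are normal distributions $\nu_1,\nu_2,\nu_3$ on $\mathbb R^k$, possibly degenerate, such that*
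$$p_k\Big(\sum w_iM_{\mu_i}\Big)=\det\Big(\sum w_iM_{\nu_i}\Big),\qquad w\in\mathbb R^3.\tag{7}$$
*If $\mu_i$ is a point mass, so is $\nu_i$. If $\mu_i\in\mathscr M_k$, then $\Sigma_{\nu_i}$ is invertible and, for $j=1,2,3$,*
$$\mathsf E_{\mu_j}\{O_{k,\mu_i}(X)\}=\mathsf E_{\nu_j}\{(Y-a_{\nu_i})^\top\Sigma_{\nu_i}^{-1}(Y-a_{\nu_i})\}=\operatorname{Tr}(M_{\nu_i}^{-1}M_{\nu_j})-1.\tag{8}$$

*Proof.* Denote the left side of (7) by $q(w)$, and let $\bar w=(1,1,1)/3$. By Lemma 1, $q$ is hyperbolic in the direction $\bar w$. Hence $q(w)=q(\bar w)\det A(w)$, where $A(w)=\sum w_iA_i$ has size $k+1$ and $A(\bar w)=I$. Since $M_{\mu_i}\in\overline{\mathscr C_k}$ and $\mathscr C_k+\overline{\mathscr C_k}\subset\mathscr C_k$, we have $\det(sI+A_i)>0$ for all $s>0$. Each $A_i$ is thus non-negative definite.

The compact set $K=\{(z^\top A_1z,z^\top A_2z):\|z\|=1\}$ is convex by Brickman's theorem [4], which applies to real symmetric matrices of size at least three. Suppose that $(1,1)\notin K$. Then some affine function $c_0+c_1x_1+c_2x_2$ is positive on $K$ and negative at $(1,1)$. For $w=c_0\bar w+(c_1,c_2,0)$, the matrix $A(w)$ is positive definite and $\sum w_i<0$. The form $q$ has no zero on the segment $[\bar w,w]$, so $\sum w_iM_{\mu_i}\in\mathscr C_k$. The $(0,0)$ entry of this matrix is $\sum w_i<0$, contrary to Lemma 1(ii).

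There is therefore a unit vector $z$ with $z^\top A_1z=z^\top A_2z=1$. Also $z^\top A_3z=1$, because $\sum A_i=3I$. Choose a square matrix $T$ with first column $z$ and $(\det T)^2=q(\bar w)$. Each $N_i=T^\top A_iT$ is non-negative definite with $(0,0)$ entry one, so it is the moment matrix of a normal distribution $\nu_i$ on $\mathbb R^k$. This proves (7).

As $\sum N_i$ is positive definite, the degree of $q$ in $w_i$ is the rank of $N_i$. If $\mu_i$ is a point mass, then $M_{\mu_i}$ has rank one and this degree is at most one, so $\Sigma_{\nu_i}=0$. Finally, (7) gives $\det\Sigma_{\nu_i}=e_k(\Sigma_i)$. Equation (8) follows by differentiating (7) and applying (6) both in $\mathbb R^d$ and in $\mathbb R^k$. ■

The Burbea-Rao divergence studied in [19] is
$$B_k(\mu_1,\mu_2)=\ln\psi_k\Big(\frac{\mu_1+\mu_2}2\Big)-\frac12\ln[\psi_k(\mu_1)\psi_k(\mu_2)].$$

**Corollary 1.** *For $2\le k\le d$, $\sqrt{B_k}$ satisfies the triangle inequality on $\mathscr M_k$.*

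*Proof.* By (7), $B_k(\mu_i,\mu_j)=\ln\det[(N_i+N_j)/2]-\frac12\ln\det(N_iN_j)$. The square root of this expression is a metric on positive definite matrices [21]. ■

## 3. Simplicial metrics

### 3.1. Dependence on k

We first make [18, Th. 7] quantitative, with a lower bound whose constants depend on neither $k$ nor $d$.

**Theorem 2.** *Let $2\le k\le d$, $\mu_1,\mu_2\in\mathscr M_k$ and $t_i=\operatorname{Tr}\Sigma_i$. Then $\Delta_1\le\Delta_2\le\dots\le\Delta_k$ at $(\mu_1,\mu_2)$, and*
$$\Delta_k(\mu_1,\mu_2)\ge\frac{(t_1-t_2)^2+(t_1+t_2)\|a_1-a_2\|^2}{2t_1t_2}+\operatorname{Tr}\Big[\Big(\frac{\Sigma_1}{t_1}-\frac{\Sigma_2}{t_2}\Big)^2\Big].\tag{9}$$

*Proof.* By continuity we may take $\Sigma_1,\Sigma_2$ positive definite. The ratio $e_j/e_{j-1}$ is a concave symmetric function of the eigenvalues [13], hence a concave function of the matrix [6]. Being positive and homogeneous of degree one, it is superadditive, and so non-decreasing for the Loewner order. Thus $S_{j,\mu}-S_{j-1,\mu}$ is non-negative definite, and it is the gradient of the concave function $\ln(e_j/e_{j-1})$. Both terms of (3) are therefore non-decreasing in the order.

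Since $S_{1,\mu_i}=I_d/t_i$, the first term in (9) is $\Delta_1$. Denote the second by $\eta$, and put $c_i=1-\operatorname{Tr}(\Sigma_i^2)/t_i^2\in(0,1]$. From $S_{2,\mu_i}=2(t_iI_d-\Sigma_i)/(c_it_i^2)$ we find
$$\operatorname{Tr}[(S_{2,\mu_1}-S_{1,\mu_1})\Sigma_2]=\frac{t_2(c_2+\eta)}{t_1c_1}.$$
Dropping the non-negative contribution of the means, we obtain
$$\Delta_2-\Delta_1\ge\frac12\left[\frac{t_2(c_2+\eta)}{t_1c_1}+\frac{t_1(c_1+\eta)}{t_2c_2}\right]-1\ge\sqrt{\Big(1+\frac\eta{c_1}\Big)\Big(1+\frac\eta{c_2}\Big)}-1\ge\eta.\qquad■$$

### 3.2. Jeffreys-Bregman divergences and self-concordance

Let $U\subset\mathbb R^n$ be open and convex. Let $F\in C^3(U)$ have a positive definite Hessian $H_x$ at every $x$, and tend to $+\infty$ at every boundary point of $U$. Write $\|h\|_x^2=h^\top H_xh$ and
$$\Delta_F(x,y)=\tfrac12[\nabla F(x)-\nabla F(y)]^\top(x-y).$$
The function $F$ is *self-concordant* when
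$$|F'''(x)[h,h,h]|\le2\|h\|_x^3\quad\text{for all }x\in U,\ h\in\mathbb R^n.\tag{10}$$
In that case the following hold [15, Sect. 4.1]:

- (a) $|F'''(x)[h_1,h_2,h_3]|\le2\|h_1\|_x\|h_2\|_x\|h_3\|_x$;
- (b) $y+v\in U$ whenever $y\in U$ and $\|v\|_y<1$;
- (c) $F(x)\ge F(y)+\nabla F(y)^\top(x-y)+\|x-y\|_y-\ln(1+\|x-y\|_y)$.

The next proof uses Minty's coordinates [14] on the graph of $\nabla F$. Its key inequality (12) is an analogue, for an indefinite quadratic form, of Federer's inequality for sets of positive reach. Viewing barriers as submanifolds of an indefinite space is an idea found in the work of R. Hildebrand.

**Theorem 3.** *For $U$ and $F$ as above, $D_F=\operatorname{arccosh}(1+\Delta_F)$ is a metric on $U$ if and only if $F$ is self-concordant.*

*Proof.* Symmetry is clear, and $\Delta_F(x,y)>0$ for $x\ne y$ by strict convexity. Fix $y\in U$. Neither $\Delta_F$ nor (10) is affected by an affine change of variables or by adding an affine function to $F$. We may thus assume that $y=0$, $F(0)=0$, $\nabla F(0)=0$ and $H_0=I$. With
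$$u(x)=\tfrac12[x+\nabla F(x)],\qquad w(x)=\tfrac12[x-\nabla F(x)],$$
we have
$$2\Delta_F(x,z)=\|u(x)-u(z)\|^2-\|w(x)-w(z)\|^2.\tag{11}$$

Suppose that (10) holds. We first prove that
$$\|w(x)\|\le\Delta_F(x,0),\qquad x\in U.\tag{12}$$
For $\|v\|<1$, consider the $C^2$ function
$$G(x)=[\nabla F(x)+v]^\top(x-v)=2\Delta_F(x,0)+2v^\top w(x)-\|v\|^2.$$
Inequality (12) will follow if $G\ge G(0)=-\|v\|^2$ on $U$ for every such $v$.

By (b), $v\in U$, and convexity gives $G(x)\ge F(x)+v^\top x-F(v)-\|v\|^2$. By (c),
$$F(x)+v^\top x\ge(1-\|v\|)\|x\|-\ln(1+\|x\|).$$
So $G$ tends to infinity both at infinity and at the boundary of $U$, and its sublevel sets are compact.

We have $\nabla G(x)=H_x(x-v)+\nabla F(x)+v$. At a critical point, therefore, $G(x)=-\|x-v\|_x^2$. Moreover, by (a),
$$G''(x)[h,h]=2\|h\|_x^2+F'''(x)[x-v,h,h]\ge2(1-\|x-v\|_x)\|h\|_x^2.$$
Hence every critical point at which $G>-1$ is a non-degenerate local minimum. The origin is such a point.

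The flow $\dot x=-\nabla G(x)$ exists for all positive times, since the sublevel sets are compact. Each non-degenerate local minimum has an open basin of attraction. Let $\mathscr B$ be the basin of $0$. It is invariant under the forward flow, and $G\ge G(0)$ on it.

Take $x\in U\cap\overline{\mathscr B}$. Its trajectory stays in $\overline{\mathscr B}$ and has a limit point $x^*\in U$, which is critical and satisfies $G(x^*)\ge G(0)>-1$. So $x^*$ is a non-degenerate local minimum. Its basin is open and contains $x$, hence meets $\mathscr B$. This forces $x^*=0$ and $x\in\mathscr B$. Thus $\mathscr B$ is both open and closed in $U$, so $\mathscr B=U$ and (12) is proved.

Now let $r=D_F(x,0)$ and $s=D_F(z,0)$. By (12) and (11),
$$\|w(x)\|\le\cosh r-1,\qquad\|u(x)\|^2=2(\cosh r-1)+\|w(x)\|^2\le\sinh^2r,$$
and similarly for $z$. Expanding (11) gives
$$\begin{aligned}1+\Delta_F(x,z)&=\cosh r+\cosh s-1-u(x)^\top u(z)+w(x)^\top w(z)\\&\le\cosh r+\cosh s-1+\sinh r\sinh s+(\cosh r-1)(\cosh s-1)\\&=\cosh(r+s).\end{aligned}$$
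This is the triangle inequality with middle point $y$.

Conversely, suppose that $D_F$ is a metric. Take a unit vector $h$ and put $\gamma=\frac12F'''(0)[h,h,\cdot]\in\mathbb R^n$. The derivative of $u$ at $0$ is the identity, so for small $t$ there is $x_t=th+o(t)$ with $u(x_t)=th$. Taylor's formula gives $w(x_t)=-t^2\gamma/2+o(t^2)$. By (11),
$$2\Delta_F(x_{\pm t},0)=t^2-\tfrac14\|\gamma\|^2t^4+o(t^4),\qquad2\Delta_F(x_t,x_{-t})=4t^2+o(t^4).$$
Since $\operatorname{arccosh}(1+c^2/2)=c-c^3/24+O(c^5)$ for $c\ge0$, we get, as $t\downarrow0$,
$$0\le D_F(x_t,0)+D_F(0,x_{-t})-D_F(x_t,x_{-t})=\tfrac14(1-\|\gamma\|^2)t^3+o(t^3).$$
Thus $\|\gamma\|\le1$, and $|F'''(0)[h,h,h]|=2|\gamma^\top h|\le2$. ■

### 3.3. The triangle inequality for simplicial distances

**Theorem 4.** *Let $1\le k\le d$ and $D_k=\operatorname{arccosh}(1+\Delta_k)$. For all $\mu_1,\mu_2,\mu_3\in\mathscr M_k$,*
$$D_k(\mu_1,\mu_3)\le D_k(\mu_1,\mu_2)+D_k(\mu_2,\mu_3).\tag{13}$$
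*For $k\ge2$, $D_k$ is a metric on the set of pairs $(a_\mu,\Sigma_\mu)$, $\mu\in\mathscr M_k$. Moreover, for every $k$, any three non-negative numbers that satisfy the triangle inequalities are the mutual $D_k$-distances of three normal distributions in $\mathscr M_k$.*

*Proof.* For $\varepsilon>0$, let $F(M)=-\ln p_k(M)+\varepsilon\operatorname{Tr}(M^2)$ on $\mathscr C_k$. The quadratic term makes the Hessian positive definite and leaves third derivatives unchanged. By Lemma 1, $F$ satisfies the assumptions of Section 3.2 and (10). By (6) and the homogeneity of $p_k$,
$$\Delta_F(M_{\mu_i},M_{\mu_j})=\Delta_k(\mu_i,\mu_j)+\varepsilon\operatorname{Tr}[(M_{\mu_i}-M_{\mu_j})^2].$$
Applying Theorem 3 and letting $\varepsilon\to0$ gives (13). For $k\ge2$, (9) shows that $D_k$ vanishes only when means and covariances agree.

Let $\mu(a,s)$ be normal with mean $ab_1$ and covariance $\operatorname{diag}(e^s,1,\dots,1,0,\dots,0)$ of rank $k$. The matrix $S_{k,\mu(a,s)}$ is diagonal, with first $k$ entries $e^{-s},1,\dots,1$. Hence
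$$1+\Delta_k(\mu(a,s),\mu(a',s'))=\cosh(s-s')+\tfrac12(a-a')^2(e^{-s}+e^{-s'}).$$
Given $r,r'\ge0$ and $|s|\le r'$, take $\mu_1=\mu(0,r)$, $\mu_2=\mu(0,0)$ and $\mu_3=\mu(a_s,s)$, where
$$a_s=\left[\frac{2(\cosh r'-\cosh s)}{1+e^{-s}}\right]^{1/2}.$$
Then $D_k(\mu_1,\mu_2)=r$ and $D_k(\mu_2,\mu_3)=r'$. The third distance is continuous in $s$, and equals $r+r'$ at $s=-r'$ and $|r-r'|$ at $s=r'$. It therefore takes every intermediate value. ■

**Corollary 2.** *(i) For a non-decreasing $g:[0,\infty)\to[0,\infty)$, $g(\Delta_k)$ satisfies the triangle inequality on $\mathscr M_k$ if and only if $r\mapsto g(\cosh r-1)$ is subadditive. No positive power of $\Delta_k$ satisfies it.*

*(ii) For $k\ge2$, $\mu_1,\mu_2\in\mathscr M_k$ and every $x\in\mathbb R^d$,*
$$\left|\ln\frac{1+O_{k,\mu_1}(x)}{1+O_{k,\mu_2}(x)}\right|\le D_k(\mu_1,\mu_2).$$

*Proof.* The equivalence in (i) follows from (13) and the fact that every triple $(r,r',r+r')$ occurs. Powers fail because $(\cosh2r-1)/(\cosh r-1)$ is unbounded.

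For (ii), apply Theorem 1 with $\mu_3=\delta_x$, and write $N_i=M_{\nu_i}$. By (8), $1+O_{k,\mu_i}(x)=\operatorname{Tr}(N_i^{-1}N_3)$ for $i=1,2$, and $\Delta_k=\sum_j[\cosh(\ln\lambda_j)-1]$, where the $\lambda_j$ are the eigenvalues of $N_1^{-1}N_2$. Thus $|\ln\lambda_j|\le D_k$ for all $j$, which gives $e^{-D_k}N_1^{-1}\le N_2^{-1}\le e^{D_k}N_1^{-1}$. ■

The bound in (ii) is approached for $\mu(0,r)$ and $\mu(0,0)$ as $x$ tends to infinity along the first axis.

## 4. Simplicial distances that separate distributions

Recall from [22] that, for $0<\beta<2$ and distinct probability measures with finite moments of order $\beta$, the energy distance is positive:
$$-\iint\|x-y\|^\beta\,(\mu_2-\mu_1)(\mathrm dx)\,(\mu_2-\mu_1)(\mathrm dy)>0.\tag{14}$$

### 4.1. Other powers of the volume

Let $\mathscr M_{k,\beta}$ consist of the probability measures with a finite moment of order $\beta$ whose support has affine dimension at least $k$. Replace $\mathscr V_k^2$ by $\mathscr V_k^\beta$ in the definitions of $\psi_k$ and $P_{k,\mu}$. Denote the resulting functional by $\psi_{k,\beta}$ and the resulting divergence (2) by $\Delta_{k,\beta}$. Hadamard's inequality gives $k!\,\mathscr V_k\le\prod_i(1+\|x_i\|^2)^{1/2}$, so all the expectations are finite. Also $\psi_{k,\beta}>0$ on $\mathscr M_{k,\beta}$.

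For finitely supported measures, non-strict concavity of $\ln\psi_{k,\beta}$ follows from the theory of log-concave polynomials [2, 3]. The case $k=d$, $\beta=1$ follows from the Brunn-Minkowski theorem applied to the lift zonoids of [11]. The question of [19] requires strictness for general $k$, $\beta$ and measures.

**Theorem 5.** *Let $1\le k\le d$ and $0<\beta<2$. Then $\ln\psi_{k,\beta}$ is strictly concave on $\mathscr M_{k,\beta}$, and $\Delta_{k,\beta}(\mu_1,\mu_2)>0$ for all distinct $\mu_1,\mu_2\in\mathscr M_{k,\beta}$.*

*Proof.* Put $\tau=\mu_2-\mu_1\neq0$ and $f(t)=\ln\psi_{k,\beta}(\mu_1+t\tau)$. Then
$$2\Delta_{k,\beta}(\mu_1,\mu_2)=f'(0)-f'(1),\tag{15}$$
so it suffices to show that $f''<0$ on $(0,1)$. For $k=1$ this follows from (14). Let $k\ge2$.

Fix $t\in(0,1)$ and put $\rho=\mu_1+t\tau$. Then $\tau=g\rho$ with $g$ bounded. Let $(Z_0,\dots,Z_k)$ have density $\mathscr V_k^\beta/\psi_{k,\beta}(\rho)$ with respect to $\rho^{\otimes(k+1)}$. Differentiation gives
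$$f''(t)=(k+1)\big\{k\operatorname{cov}[g(Z_0),g(Z_1)]-[\mathsf E\,g(Z_0)]^2\big\}.\tag{16}$$

Any point, and any pair of distinct points, can be completed to a non-degenerate $k$-simplex by points of the support of $\rho$. So the law of $Z_k$ is equivalent to $\rho$, and the density of $(Z_0,Z_1)$ with respect to $\rho^{\otimes2}$ is positive off the diagonal. This gives condition (i) of Lemma 2 in the Appendix. Given $Z_k=a$, the other points follow the model of Lemma 3 with $r=k$ and $y(x)=x-a$, which gives condition (ii). The covariance in (16) is therefore non-positive.

If $f''(t)=0$, both terms in (16) vanish. The equality statements in Lemmas 2 and 3 then give $\int\|x-a\|^\beta\tau(\mathrm dx)=0$ for $\rho$-almost every $a$. Integrating with respect to $\tau$ contradicts (14). ■

### 4.2. A metric between distributions

We do not claim a triangle inequality for $\Delta_{k,\beta}$ when $\beta<2$. It can be combined with the separation of distributions by another construction. For $0<\beta<2$, there is a map $\varphi:\mathbb R^d\to\ell^2$ with $\|\varphi(x)-\varphi(y)\|^2=\|x-y\|^\beta$ [20]. Define $\widetilde\Delta_k$ by (2), using squared volumes of the simplices with vertices $\varphi(X_i)$.

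**Corollary 3.** *For $k\ge1$ and $0<\beta<2$, $\operatorname{arccosh}(1+\widetilde\Delta_k)$ is a metric on the set of probability measures on $\mathbb R^d$ with a finite moment of order $\beta$ and at least $k+1$ support points.*

*Proof.* The left side of (14) equals $2\|\int\varphi\,\mathrm d(\mu_2-\mu_1)\|^2$. Hence distinct measures have images with distinct means. In particular, distinct points have affinely independent images, so the denominators in (2) are positive.

Project the images on the first $N$ coordinates of $\ell^2$. By the Binet-Cauchy formula, squared volumes increase to their values in $\ell^2$, so all expectations in (2) converge as $N\to\infty$. Inequality (13) passes to the limit. So does the bound $\Delta_k\ge\Delta_1\ge\|a_1-a_2\|^2/(2t_1)$, which gives separation. ■

## 5. Examples

### 5.1. Normal distributions and exponential families

Let $K$ denote the sum of the two Kullback-Leibler divergences between two distributions. For non-singular normal distributions $K=\Delta_d$, so $\operatorname{arccosh}(1+K)$ is a metric on them by Theorem 4.

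Next, consider the densities $\exp[\theta^\top x-F(\theta)]\,m(x)$, with $m$ a log-concave density on $\mathbb R^n$. The domain of $F$ is open, because integrable log-concave functions decay exponentially, and $F$ tends to infinity at its boundary by Fatou's lemma. Condition (10) is the inequality $|\mathsf E\,\xi^3|\le2(\mathsf E\,\xi^2)^{3/2}$, valid for centred log-concave variables [5]. Here $K=2\Delta_F$, so by Theorem 3, $\operatorname{arccosh}(1+K/2)$ is a metric on every such family.

### 5.2. Four distributions

Theorem 1 does not extend to four distributions. Take $k=2$, $d=3$ and the point masses at $0,b_1,b_2,b_3$. If (7) held with four weights, the rank argument in its proof would make the $\nu_i$ point masses in the plane. By (5), their four triangles would have areas $1/2,1/2,1/2,\sqrt3/2$. This is impossible, since for four coplanar points some signed sum of these areas is zero.

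### 5.3. Powers larger than two

The range $0<\beta<2$ in Theorem 5 cannot be enlarged among positive powers. At $\beta=2$ only two moments matter. For $\beta>2$, take first $k=1$. Let $\rho$ have mass $R^{1-\beta}$ at $R$ and share the rest equally between $-1,0,1$, and let $\tau=\delta_{-1}-2\delta_0+\delta_1$. Then
$$\psi_{1,\beta}(\rho+t\tau)=A_R+B_Rt+2(2^\beta-4)t^2,$$
where $A_R\to\infty$ and $B_R$ stays bounded as $R\to\infty$. For large $R$ the logarithm is strictly convex near $t=0$, and (15) shows that $\Delta_{1,\beta}$ takes negative values.

For $k\ge2$, put half of the mass on the first axis in this way, and share the other half equally between $b_2,\dots,b_k$. Every non-degenerate simplex uses these $k-1$ atoms and two points of the axis. So $\psi_{k,\beta}$ is a constant multiple of the expression above, and the same conclusion holds.

## Appendix

A real homogeneous polynomial $p$ is *hyperbolic* in the direction $e$ if $p(e)>0$ and $s\mapsto p(x+se)$ has only real roots for every real $x$. By [7], the component of $\{p\ne0\}$ containing $e$ is then an open convex cone, and $p$ is hyperbolic in each direction of this cone. Part (iii) below is due to Güler [8].

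**Lemma 1.** *The polynomial $p_k$ is hyperbolic in the direction $I_{d+1}$, and its cone $\mathscr C_k$ has the following properties.*

*(i) $\overline{\mathscr C_k}$ contains all non-negative definite matrices, and $M_\mu\in\mathscr C_k$ for $\mu\in\mathscr M_k$.*

*(ii) $M_{00}>0$ for $M\in\mathscr C_k$.*

*(iii) $-\ln p_k$ is convex on $\mathscr C_k$, tends to infinity at its boundary, and satisfies (10).*

*Proof.* Let $Z=A+sI$, with $A$ real symmetric and $\operatorname{Im}s>0$. For $\operatorname{Im}t\ge0$, the matrix $Z+tJ$ has positive definite imaginary part and is invertible. The polynomial $t\mapsto\det(Z+tJ)$, which has degree $d$, thus has all its roots in the open lower half-plane. By the Gauss-Lucas theorem, so does its derivative of order $d-k$, and (4) gives $p_k(Z)\ne0$. Together with complex conjugation, this proves hyperbolicity.

Since $p_k$ is positive on positive definite matrices and vanishes on the boundary of $\mathscr C_k$, (i) follows.

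If $M\in\mathscr C_k$, then $p_k(M+tJ)=\binom dkM_{00}t^k+O(t^{k-1})$ is positive for all $t\ge0$. Hence $M_{00}\ge0$, and (ii) holds because $\mathscr C_k$ is open.

For $M\in\mathscr C_k$ and $V$ symmetric, $p_k(M+sV)=p_k(M)\prod_i(1+s\lambda_i)$ with real $\lambda_i$. The second and third derivatives of $-\ln p_k$ along $V$ are $\sum\lambda_i^2$ and $-2\sum\lambda_i^3$, which gives (iii). ■

The next lemma is the trickling-down argument of [16], as used in [2], written for general measures and with its equality case.

**Lemma 2.** *Let $(Z_1,\dots,Z_r)$, $r\ge3$, be exchangeable. Assume that*

*(i) for measurable $g$, $g(Z_1)=g(Z_2)$ a.s. implies that $g(Z_1)$ is a.s. constant;*

*(ii) for bounded $g$, $\operatorname{cov}[g(Z_1),g(Z_2)\mid Z_r]\le0$ a.s.*

*Then $\operatorname{cov}[g(Z_1),g(Z_2)]\le0$ for bounded $g$. If $g(Z_1)$ and $g(Z_1)g(Z_2)$ both have mean zero, then their conditional means given $Z_r$ vanish a.s.*

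*Proof.* The formula $(Tg)(Z_r)=\mathsf E\{g(Z_1)\mid Z_r\}$ defines a self-adjoint contraction on $L^2$ of the law of $Z_1$, with $\langle g,Tg\rangle=\mathsf E\{g(Z_1)g(Z_2)\}$. Averaging (ii) gives $\langle g,Tg\rangle\le\|Tg\|^2$ for bounded $g$, hence for all $g$. The spectrum of $T$ thus lies in $[-1,0]\cup\{1\}$.

If $Tg=g$, then $\mathsf E\{[g(Z_1)-g(Z_2)]^2\}=0$, so $g$ is constant by (i). By the spectral theorem, $T\le0$ on centred functions, which is the first claim. If $g$ is centred and $\langle g,Tg\rangle=0$, then $Tg=0$. By (ii), $\mathsf E\{g(Z_1)g(Z_2)\mid Z_r\}$ is then non-positive. Having mean zero, it vanishes a.s. ■

Below, $\|y_1\wedge\dots\wedge y_r\|$ is the volume of the parallelepiped spanned by $y_1,\dots,y_r$.

**Lemma 3.** *Let $0<\beta<2$ and $r\ge2$. Let $\rho$ be a probability measure with a finite moment of order $\beta$, and let $y:\mathbb R^d\to\mathbb R^d$ be affine, with $y(\operatorname{supp}\rho)$ spanning a linear space of dimension at least $r$. Let $(Z_1,\dots,Z_r)$ have density proportional to $\|y(z_1)\wedge\dots\wedge y(z_r)\|^\beta$ with respect to $\rho^{\otimes r}$. Then $\operatorname{cov}[g(Z_1),g(Z_2)]\le0$ for bounded $g$. If $g(Z_1)$ and $g(Z_1)g(Z_2)$ both have mean zero, then $\int\|y\|^\beta g\,\mathrm d\rho=0$.*

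*Proof.* Put
$$\ell(g)=\int\|y\|^\beta g\,\mathrm d\rho,\qquad K(f,g)=\iint\|y(z)\wedge y(z')\|^\beta f(z)g(z')\,\rho(\mathrm dz)\rho(\mathrm dz').$$
We have $(1-c^2)^{\beta/2}=1-\sum_{m\ge1}\alpha_mc^{2m}$ uniformly on $[-1,1]$, with $\alpha_m\ge0$. Apply this to the cosine of the angle between $y(z)$ and $y(z')$, whose powers are non-negative definite kernels. We get $K(f,g)=\ell(f)\ell(g)-Q(f,g)$, with $Q$ non-negative definite.

If $K(g,1)=0$, then $\ell(g)^2\ell(1)^2=Q(g,1)^2\le Q(g,g)Q(1,1)$, and therefore
$$\ell(1)^2K(g,g)\le-Q(g,g)K(1,1).$$
As $K(1,1)>0$, we obtain $K(g,g)\le0$. Equality forces $Q(g,g)=0$, and then $\ell(g)=0$. This is the case $r=2$.

Let $r\ge3$ and argue by induction. Any linearly independent set of fewer than $r$ vectors can be completed to an independent $r$-tuple from $y(\operatorname{supp}\rho)$. So the law of $Z_r$ is equivalent to the restriction of $\rho$ to $\{y\ne0\}$, and the density of $(Z_1,Z_2)$ is positive wherever $y(z_1)\wedge y(z_2)\ne0$.

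If condition (i) of Lemma 2 failed, $\{y\ne0\}$ would split into two sets $B,B'$ of positive measure, with $y(z)$ parallel to $y(z')$ for almost all $(z,z')\in B\times B'$. By Fubini's theorem, $y$ would map $\rho$-almost every point into a single line, which is excluded.

Given $Z_r=z$, the other points follow the model of order $r-1$, with $y$ replaced by its projection on $y(z)^\perp$. The induction hypothesis gives condition (ii), and Lemma 2 gives the inequality.

In the equality case, Lemma 2 and the induction hypothesis give
$$\int\|y(z)\wedge y(z')\|^\beta g(z')\,\rho(\mathrm dz')=0$$
for $\rho$-almost every $z$, this being trivial where $y(z)=0$. Hence $K(g,1)=K(g,g)=0$, and the case $r=2$ yields $\ell(g)=0$. ■
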